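# How Many Cones Does a Deep Decomposition Cut Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decomposition cut is derived from an N-set, a collection of pseudovertices whose cones approximate a polyhedron in $\mathbf R^n$. We determine how large this collection has to be if the cut is to be deep. Suppose that the underlying convex set K is bounded and that the part of the polyhedron that is cut off contains a translate of $-\mathrm K/s$. Then the cut has at least $(s+1)^{n/s}$ corners, where each eliminated pseudovertex contributes at most $n+1$ corners. This bound is best possible whenever $s$ is an integer dividing $n$, whereas Porembski's cone decomposition procedure needs at least $2^{n-s}$ cones. We also show that a simple $n$-polytope of Minkowski asymmetry $s$ has at least $(s+1)^{n/s}$ vertices, with equality exactly for affine images of products of $s$-dimensional simplices. For $s=1$ this bound is due to Bárány and Lovász. Both results follow from an entropy inequality, which is proved by Morse theory.

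**Key words:** Convexity cut, Decomposition cut, Entropy, Minkowski asymmetry, Pseudovertex, Simple polytope

## 1. Introduction

Many methods of global optimization search a full-dimensional polyhedron

$$\mathrm P=\{x\in\mathbf R^n\mid a_v^Tx\le\beta_v,\ v=1,\dots,m\},\qquad n\ge2, \tag{1}$$

with the help of a convex set K whose interior contains no point of interest. In concave minimization K is an upper level set of the objective function. An inequality $d^Tx\ge\delta$ may be added to (1) if all points of P that violate it lie in int(K). We assume throughout that K is compact and has interior points.

The convexity cut of Tuy [21], Balas [4] and Glover [10] is obtained from a single cone containing P. Porembski [19] replaced this cone by a family of cones whose apexes form an *N-set*. His cone decomposition procedure (CDP) constructs special N-sets with $2^t$ elements, and he showed by an example that the volume removed can grow rapidly with the level $t$. Generalized intersection cuts [5] also obtain strength by examining more points than a single cone provides.

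We ask how much depth an N-set of given size can provide, regardless of how it is constructed. Let $\mathrm Q=\mathrm P\cap\{x\mid d^Tx\le\delta\}$ be the piece that is cut off. The *relative depth* of the cut is the largest $r$ such that Q contains a translate of $-r\mathrm K$. If K is centrally symmetric, as in norm maximization, this is the radius of the largest ball of the corresponding norm that fits into Q. (A related notion of depth is studied in [18].) For general K the reflection is needed, since one convexity cut can remove almost all of a simplex K.

We measure the size of a cut by the number of its *corners*. These are the eliminated pseudovertices together with certain points in which their edge lines meet the cutting plane; a convexity cut has $n+1$ corners. We prove that

$$\text{a cut of relative depth at least }1/s\text{ has at least }(s+1)^{n/s}\text{ corners} \tag{2}$$

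(Theorem 5.2). The bound cannot be improved if $s$ is an integer dividing $n$. For fixed $k$, therefore, $n^k$ corners give a relative depth of at most $(1+o(1))k/n$, and on suitable instances this is reached. CDP is far from this optimum. On every instance it needs at least $2^{n-n/k}$ cones for relative depth $k/n$.

For N-sets whose cones have been reduced to points we obtain the same bound and determine all cases of equality (Theorem 5.1). The vertex set of a simple polytope is such an N-set. Recall that the *Minkowski asymmetry* of a polytope P is the least $s$ such that $-(\mathrm P-z)\subseteq s(\mathrm P-z)$ for some $z$. It ranges from 1 for centrally symmetric polytopes to $n$ for simplices. We find that a simple $n$-polytope of asymmetry $s$ has at least $(s+1)^{n/s}$ vertices.

The closest earlier result is the case $s=1$. Bárány and Lovász [6] derived from Borsuk's theorem that a centrally symmetric simple $n$-polytope has at least $2^n$ vertices. Stanley [20] extended this to all face numbers, and Adin [1] treated other cyclic symmetries. These proofs need an exact group action. Results that tolerate asymmetry have been less precise. The inequality of Figiel, Lindenstrauss and Milman [8] bounds the product of the logarithms of the numbers of vertices and facets, and for $s=1$ it guarantees $e^{c\sqrt n}$ vertices of a simple polytope. For topological versions of it see [9, 22]. Barvinok [7] obtained exponentially many vertices, with an unspecified base, for polytopes with $O(n)$ facets that lie between concentric balls of ratio $O(\sqrt n)$. To our knowledge, no sharp bound has been published for the intermediate values of $s$.

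Our main tool says that every interior point of the piece cut off is the mean of a probability distribution on the corners that has large entropy (Theorem 4.1). The inequality has the same form as one that Anari, Oveis Gharan and Vinzant [2] proved for distributions with a log-concave generating polynomial. No such hypothesis is available here. We obtain the distribution by bounding the Morse index of a suitable function, a way of proving the vanishing of homology that goes back to Andreotti and Frankel [3].

Section 2 recalls N-sets and defines corners. Section 3 shows that the corners form a cycle that winds around the piece cut off. The entropy inequality is proved in Section 4 and the lower bounds in Section 5. The last section gives a purely combinatorial consequence and two open questions.

## 2. N-sets and Corners

We restate the notions of [19] in terms of index sets. A point $x$ is a *nondegenerate pseudovertex* of P if exactly $n$ of the equations $a_v^Tx=\beta_v$ hold and their normals are linearly independent. The set $\sigma$ of their indices is the *basis* of $x$, and we write $x=x_\sigma$. The point need not belong to P.

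For $v\in\sigma$ and $\rho=\sigma\setminus\{v\}$, the equations with indices in $\rho$ define a line $\mathrm L_\rho$. The half-line $\{x\in \mathrm L_\rho\mid a_v^Tx\le\beta_v\}$ is an *edge* at $x_\sigma$. Two nondegenerate pseudovertices on the same line $\mathrm L_\rho$ are *neighbors*. They are $N_1$-, $N_2$- or $N_3$-neighbors according as their edges on $\mathrm L_\rho$ intersect in a segment, in a half-line, or not at all.

DEFINITION 2.1. An *N-set* is a nonempty set S of nondegenerate pseudovertices without $N_2$-neighbors. An edge at a point of S is *free* if its line contains no other point of S. The N-set is *closed* if it has no free edges.

The free edges at $x$ span the cone $\mathrm C_{\mathrm S}(x)$ of [19]. The N-set constructed by CDP at level $t$ has $2^t$ points, and their bases have $n-t$ indices in common [19, Lemma 4.1].

LEMMA 2.1. *If two points of an N-set have the bases $\rho\cup\{v\}$ and $\rho\cup\{w\}$, then $a_v$ and $a_w$ lie on opposite sides of the hyperplane spanned by $\{a_i\mid i\in\rho\}$. In particular, $\mathrm L_\rho$ contains at most two points of the N-set.*

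*Proof.* Let $u$ be a direction of $\mathrm L_\rho$. The numbers $a_v^Tu$ and $a_w^Tu$ are nonzero. If they had the same sign, the two edges would point the same way and the points would be $N_2$-neighbors. Among three points on the line, two would have the same sign. □

EXAMPLE 2.1. The vertices of a simple polytope, described by its facets, form a closed N-set. A closed N-set of a regular pentagon is also given by the five points in which the lines of nonadjacent sides meet. None of these points belongs to the pentagon, and the cones spanned by the normals of their bases cover the plane twice.

DEFINITION 2.2. Let $\mathrm S\subseteq\operatorname{int}(\mathrm K)$ be an N-set, let $\mathrm H=\{x\mid d^Tx=\delta\}$ be a hyperplane that misses S, and let $\mathrm S^-$ and $\mathrm S^+$ consist of the points of S with $d^Tx<\delta$ and $d^Tx>\delta$, respectively. The cut $d^Tx\ge\delta$ is *derived from* S if

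(A) $\mathrm S^-\ne\emptyset$;

(B) every free edge at a point of $\mathrm S^-$ meets H in a point of K;

(C) the direction $u$ of every free edge at a point of $\mathrm S^+$ satisfies $d^Tu\ge0$.

We set $a_0:=d$ and $\beta_0:=\delta$. The *corners* of the cut are

1. the points $x_\sigma\in\mathrm S^-$, with index set $\sigma$;
2. for every $(n-1)$-set $\rho$ contained in the basis of exactly one point of $\mathrm S^-$, the point $\mathrm L_\rho\cap\mathrm H$, with index set $\rho\cup\{0\}$.

Corners are counted by their index sets. In the second case $\mathrm L_\rho$ either carries a free edge or joins a point of $\mathrm S^-$ to a point of $\mathrm S^+$. Hence all corners exist and lie in K. Their number is at most $(n+1)|\mathrm S^-|$.

Since K is bounded, Definition 2.2 covers all convexity cuts and all decomposition cuts of [19, Proposition 5.1] that eliminate a point of S. We shall see in Section 4 that every cut derived from an N-set is valid.

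EXAMPLE 2.2. Let $s$ be an integer, let $n=ks$, and let $\mathrm T\subseteq\mathbf R^s$ be a simplex with centroid 0. Write its facet inequalities as $w^Ty\le1$. Each left-hand side has the value 1 at $s$ vertices and the value $-s$ at the remaining one. The product $\mathrm Q=\mathrm T^k$ is therefore a simple polytope with $(s+1)^{n/s}$ vertices, and $-\mathrm Q/s\subseteq\mathrm Q$.

(a) The vertex set S of Q is a closed N-set of Q. It is also a closed N-set of the centrally symmetric polytope $\mathrm P=\mathrm Q\cap(-\mathrm Q)$. Indeed, for $s=1$ we have $\mathrm P=\mathrm Q$, and for $s>1$ none of the added constraints is binding on S. Moreover $\mathrm S\subseteq s\mathrm P$.

(b) Let P be obtained from Q by deleting one facet inequality $d^Tx\le1$, and let $\mathrm K=(1+\epsilon)\mathrm Q$ with $\epsilon>0$. The $(s+1)^{k-1}$ vertices of Q outside that facet form an N-set of P, and the cut $d^Tx\ge1$ is derived from it. Its corners are the $(s+1)^{n/s}$ vertices of Q. It cuts off Q, so its relative depth is at least $1/((1+\epsilon)s)$.

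## 3. N-sets as Cycles

Let $\mathcal B$ be a nonempty finite family of $n$-element sets with union $V$. Its members and their subsets form a simplicial complex, which we realize as

$$|\mathcal B|=\Big\{\xi\in\mathbf R^V\ \Big|\ \xi\ge0,\ \sum_v\xi_v=1,\ \operatorname{supp}\xi\subseteq\sigma\text{ for some }\sigma\in\mathcal B\Big\}.$$

DEFINITION 3.1. A *corner system* consists of such a family $\mathcal B$, inequalities $a_v^Tx\le\beta_v$ for $v\in V$, and points $x_\sigma\in\mathbf R^n$ for $\sigma\in\mathcal B$, such that $a_v^Tx_\sigma=\beta_v$ whenever $v\in\sigma$.

Suppose that $a_v^Tz<\beta_v$ for all $v\in V$. We *normalize at* $z$ by moving the origin to $z$ and scaling the inequalities so that all $\beta_v=1$. Then $a(\xi):=\sum_v\xi_va_v$ defines a map

$$a:|\mathcal B|\to\mathbf R^n\setminus\{0\},$$

because $a(\xi)^Tx_\sigma=1$ if $\operatorname{supp}\xi\subseteq\sigma$. The system *encloses* $z$ if $a$ induces a nonzero map on the integral homology group $H_{n-1}$.

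A closed N-set with its bases is a corner system, and so are the corners of a cut. For closed N-sets the next argument is the usual one for the degree of a multi-fan (cf. [12]).

PROPOSITION 3.1. *Let S be an N-set, and let $a_v^Tz<\beta_v$ for every index $v$ that occurs in a basis of S.*

1. *If S is closed, then S encloses $z$.*
2. *If $d^Tx\ge\delta$ is derived from S and $d^Tz<\delta$, then the corners of the cut enclose $z$.*

*Proof.* We normalize all these inequalities at $z$. Call an oriented simplex $\pm[v_1,\dots,v_n]$ positive, degenerate or negative according to the sign of $\pm\det(a_{v_1},\dots,a_{v_n})$.

Consider an $(n-1)$-cycle whose image under $a$ misses 0. Its class in $H_{n-1}(\mathbf R^n\setminus\{0\})\cong\mathbf Z$ is the signed number of its simplices whose images meet a generic ray from 0. This class is nonzero if the cycle is a sum of positive and degenerate simplices with at least one positive term, since the ray can be chosen through that term.

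Let $c$ be the sum of the bases of S, each oriented positively. By Lemma 2.1 the contributions of two neighbors to their common $(n-1)$-set cancel in $\partial c$. Thus $\partial c$ has exactly one term for each free edge. If S is closed, then $c$ is a cycle, which proves the first assertion.

For the second assertion write $c=c^-+c^+$ according to $\mathrm S=\mathrm S^-\cup\mathrm S^+$. Let $0*$ denote the operation of placing the index 0 in front of each simplex, and consider the cycles

$$C:=\partial(0*c)=c-0*\partial c,\qquad C^-:=\partial(0*c^-)=c^--0*\partial c^-.$$

The simplices of $C^-$ are the index sets of the corners, so the image of $C^-$ misses 0. The image of $0*c^+$ also misses 0, because for $x_\sigma\in\mathrm S^+$ we have $a_v^Tx_\sigma\ge1$ for all $v\in\sigma\cup\{0\}$. Since $C-C^-=\partial(0*c^+)$, the images of $C$ and $C^-$ are homologous cycles in $\mathbf R^n\setminus\{0\}$.

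It remains to show that $C$ has no negative simplex. Consider a free edge with direction $u$ on the line $\mathrm L_\rho$, and write the corresponding term of $c$ as $\theta[v,\rho]$ with $\theta=\pm1$. The linear form $y\mapsto\theta\det(y,(a_i)_{i\in\rho})$ has the same kernel as $y\mapsto y^Tu$. It is positive at $a_v$, while $a_v^Tu<0$. Hence it is a negative multiple of $y^Tu$. By (B) and (C) we have $a_0^Tu\ge0$. Therefore the term $-\theta[0,\rho]$ of $C$ is positive or degenerate. □

## 4. An Entropy Inequality

Let $\mathcal B$ be a family of $N$ sets of size $n$ with union $V$, and let $\Delta$ be the simplex of probability vectors $\pi=(\pi_\sigma)_{\sigma\in\mathcal B}$. With $h(p):=-p\ln p$ and $h(0):=0$ we set

$$p_v(\pi):=\sum_{\sigma\not\ni v}\pi_\sigma,\qquad \operatorname{Ent}(\pi):=\sum_\sigma h(\pi_\sigma),\qquad D(\pi):=\sum_{v\in V}h(p_v(\pi))-\operatorname{Ent}(\pi).$$

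Thus $p_v$ is the probability that a random member of $\mathcal B$ omits $v$. Every member has $n$ elements, so

$$\sum_{v\in V}(1-p_v)=n. \tag{3}$$

THEOREM 4.1. *If a corner system encloses $z$, then there exists $\pi\in\Delta$ such that*

$$\sum_\sigma\pi_\sigma x_\sigma=z\qquad\text{and}\qquad \operatorname{Ent}(\pi)\ge\sum_{v\in V}h(p_v(\pi)). \tag{4}$$

The proof rests on two lemmas that involve only the family $\mathcal B$. For $\gamma>0$ let

$$Z:=\{\pi\in\Delta\mid \min_vp_v(\pi)=0\},\qquad U_\gamma:=\{\pi\in\Delta\mid \min_vp_v(\pi)<\gamma\ \text{ or }\ D(\pi)<\gamma\}.$$

We use the following fact from Morse theory [16, §3]. Let $F$ be a smooth function on a manifold without boundary, with compact sublevel sets and only nondegenerate critical points, and let $\alpha<\alpha'$ be regular values. Then $\{F\le\alpha'\}$ is obtained from $\{F\le\alpha\}$, up to homotopy, by attaching one cell for each critical point with value in $(\alpha,\alpha')$. The dimension of the cell is the index of the point.

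LEMMA 4.1. *For every $\gamma>0$ the inclusion $Z\subseteq U_\gamma$ induces the zero map on $H_{n-1}$, with arbitrary coefficients.*

*Proof.* The Hessian of $D$ is a positive definite form minus a form whose trace, by (3), is at most $n$. We modify $D$ so that critical points of index at least $n$ occur only at low levels. A sublevel set above these levels then has no homology in dimension $n-1$.

Choose $\kappa>1$ and then $\eta\in(0,\gamma)$ such that

$$\Big(1-\frac1\kappa\Big)|V|<\frac\gamma4,\qquad (n+1)\eta<\min\{1,\kappa-1\},\qquad n\big(h(\eta)+\eta\big)<\frac\gamma4. \tag{5}$$

Let $\chi:[0,1]\to[0,1]$ be smooth, equal to 0 near 0 and equal to 1 on $[\eta,1]$. Define

$$\phi:=\frac{\chi h}{\kappa}-(1-\chi)|V|,\qquad G(\pi):=\sum_v\phi(p_v(\pi))-\operatorname{Ent}(\pi).$$

The function $\phi$ is smooth on $[0,1]$, and $\phi\le h\le1$. The function $G$ is continuous on $\Delta$ and smooth on the relative interior $\Delta^\circ$. Since $\phi(0)=-|V|$, we have $G\le-1$ on $Z$.

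*Step 1: If the Hessian of $G$ at $\pi\in\Delta^\circ$ is negative definite on a subspace $W$ of dimension $n$, then $G(\pi)<\gamma/4$.*

The tangent space consists of the vectors $y\in\mathbf R^{\mathcal B}$ with $\sum_\sigma y_\sigma=0$. On it we define

$$\|y\|^2:=\sum_\sigma\frac{y_\sigma^2}{\pi_\sigma},\qquad l_v(y):=\sum_{\sigma\not\ni v}y_\sigma .$$

The Hessian is the form $\|y\|^2+\sum_v\phi''(p_v)\,l_v(y)^2$. Because $l_v(y)=\sum_\sigma y_\sigma(\mathbf 1_{v\notin\sigma}-p_v)$, the Cauchy–Schwarz inequality gives

$$l_v(y)^2\le p_v(1-p_v)\|y\|^2. \tag{6}$$

Let $J:=\{v\mid p_v<\eta\}$ and $j:=|J|$. By (3) we have $j(1-\eta)\le n$, and so $j\le n$ by (5). The subspace $W'$ of $W$ on which all $l_v$ with $v\in J$ vanish has dimension at least $n-j$. For $v\notin J$ we have $\phi''(p_v)=-1/(\kappa p_v)$. Hence

$$\|y\|^2\le\frac1\kappa\sum_{v\notin J}\frac{l_v(y)^2}{p_v}\qquad\text{for all }y\in W'.$$

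Sum this inequality over a basis of $W'$ that is orthonormal for $\|\cdot\|$. The sum of the values $l_v(y)^2$ over that basis is the squared norm of $l_v$ on $W'$, which is at most $p_v(1-p_v)$ by (6). Using (3), we get

$$n-j\le\frac1\kappa\sum_{v\notin J}(1-p_v)\le\frac{n-j+j\eta}{\kappa}.$$

Thus $(\kappa-1)(n-j)\le n\eta<\kappa-1$, which forces $j=n$.

Now (3) gives $\sum_{v\notin J}(1-p_v)=\sum_{v\in J}p_v<n\eta$. The function $h$ is increasing on $[0,\eta]$, since $\eta<1/3$, and $h(p)\le1-p$ on $[0,1]$. Therefore

$$G(\pi)\le\sum_vh(p_v)\le nh(\eta)+n\eta<\gamma/4 .$$

*Step 2: Passage to a Morse function.*

Move each point of $Z$ by the same small fraction of the way towards the barycenter of $\Delta$. This is a homotopy inside $U_\gamma$, and it takes $Z$ to a compact set $Z'\subseteq\Delta^\circ$ on which $G<0$. On $\Delta^\circ$ consider

$$F(\pi):=G(\pi)+\epsilon b(\pi)+\sum_\sigma\lambda_\sigma\pi_\sigma,\qquad b(\pi):=-\sum_\sigma\ln\pi_\sigma,$$

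where $0<\epsilon\le1$ and $|\lambda_\sigma|<\gamma/8$. The function $b$ is nonnegative and convex, and it tends to infinity at the boundary. Hence $F$ has compact sublevel sets.

The partial derivatives of $F$ have the form $\ln\pi_\sigma-\epsilon/\pi_\sigma+g_\sigma(\pi)$, where $|g_\sigma|\le M$ with $M$ independent of $\epsilon$ and $\lambda$. At a critical point they are all equal. Comparison with a coordinate of size at least $1/N$ yields

$$\ln\pi_\sigma\ge-\ln N-N-2M\qquad\text{for all }\sigma .$$

So all critical points lie in a compact set $Y\subseteq\Delta^\circ$ that does not depend on $\epsilon$ and $\lambda$. We fix $\epsilon$ so that $\epsilon b<\gamma/8$ on $Y\cup Z'$. By Sard's theorem we can then fix $\lambda$ so that all critical points are nondegenerate.

*Step 3: A sublevel set without homology in dimension $n-1$.*

Since $b$ is convex, Step 1 applies to every critical point of $F$ of index at least $n$. At such a point $F<\gamma/4+\gamma/8+\gamma/8=\gamma/2$. Choose a regular value $\alpha\in(\gamma/2,5\gamma/8)$ and let $E:=\{F\le\alpha\}$.

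Every $(n-1)$-cycle in $E$ bounds in the convex set $\Delta^\circ$, and hence in $\{F\le\alpha'\}$ for some regular value $\alpha'>\alpha$. This set arises from $E$ by attaching cells of dimension less than $n$. Thus $H_n(\{F\le\alpha'\},E)=0$, and the cycle already bounds in $E$. Consequently $H_{n-1}(E)=0$.

On $Z'$ we have $F<\gamma/4$, so $Z'\subseteq E$. We also have $E\subseteq U_\gamma$. Indeed, if $\pi\in E$ and all $p_v\ge\gamma$, then $\phi(p_v)=h(p_v)/\kappa$ for all $v$, and

$$D(\pi)=G(\pi)+\Big(1-\frac1\kappa\Big)\sum_vh(p_v)<\Big(\frac{5\gamma}8+\frac\gamma8\Big)+\frac\gamma4=\gamma .$$

The inclusion $Z\subseteq U_\gamma$ is therefore homotopic to a map that factors through $E$. □

LEMMA 4.2. *For $0<\omega<1/n$ there is a continuous map $\Pi:|\mathcal B|\to Z$ such that*

1. *$\Pi(\xi)_\sigma>0$ implies $\sum_{v\notin\sigma}\xi_v<\omega$;*
2. *$\xi_v\ge\omega$ implies $p_v(\Pi(\xi))=0$.*

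*Proof.* Let $\Pi(\xi)$ be the probability vector proportional to the numbers $\max\{0,\omega-\sum_{v\notin\sigma}\xi_v\}$. At least one of them is positive, because the support of $\xi$ lies in some $\sigma$. The first property is clear, and it implies the second. Some coordinate of $\xi$ is at least $1/n$, so $\Pi(\xi)\in Z$. □

*Proof of Theorem 4.1.* We normalize at $z$ and set $X(\pi):=\sum_\sigma\pi_\sigma x_\sigma$. Choose $\omega\in(0,1/n)$ such that $\omega\max_{v,\sigma}|1-a_v^Tx_\sigma|<1$. If $\Pi(\xi)_\sigma>0$, then

$$a(\xi)^Tx_\sigma=1-\sum_{v\notin\sigma}\xi_v(1-a_v^Tx_\sigma)>0 .$$

Hence $a(\xi)^TX(\Pi(\xi))>0$ for all $\xi$, and the segment between $a(\xi)$ and $X(\Pi(\xi))$ misses 0. The map $X\circ\Pi$ is thus homotopic to $a$ in $\mathbf R^n\setminus\{0\}$, and it is nonzero on $H_{n-1}$.

Suppose that the theorem fails. Then $D>0$ on the compact set $X^{-1}(0)$. All $p_v$ are positive on this set as well, since $p_v(\pi)=0$ implies $a_v^TX(\pi)=1$. For small $\gamma$ the set is therefore disjoint from $U_\gamma$. Then $X\circ\Pi$ factors as

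$$|\mathcal B|\to Z\subseteq U_\gamma\to\mathbf R^n\setminus\{0\},$$

and it is zero on $H_{n-1}$ by Lemma 4.1. This is a contradiction. □

The first condition in (4) shows that $\mathrm P\subseteq\operatorname{conv}(\mathrm S)$ for a closed N-set, which is a case of [19, Theorem 3.1]. It also shows that a cut derived from an N-set is valid. If the cut eliminates a point of P, then Q has interior points, and so Q lies in the convex hull of the corners. A representation of an eliminated point must give positive weight to $\mathrm S^-$. Hence that point lies in int(K).

## 5. The Size of N-sets and the Depth of Cuts

We now use the second condition in (4). Throughout this section $s\ge1$ is a real number, and for $z\in\mathbf R^n$ we write

$$R_z(x):=z-\frac{x-z}{s}.$$

LEMMA 5.1. *Suppose that a corner system encloses $z$, and that all points $R_z(x_\sigma)$ satisfy all inequalities of the system. Then every $\pi$ as in (4) satisfies*

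$$p_v(\pi)\ge\frac1{s+1}\qquad\text{for all }v\in V, \tag{7}$$

*and $|\mathcal B|\ge(s+1)^{n/s}$. If $|\mathcal B|=(s+1)^{n/s}$, then, after normalizing at $z$, we have $a_v^Tx_\sigma=-s$ whenever $v\in V\setminus\sigma$.*

*Proof.* After normalizing, the hypothesis reads $a_v^Tx_\sigma\ge-s$. Hence

$$0=\sum_\sigma\pi_\sigma a_v^Tx_\sigma\ge(1-p_v)-sp_v, \tag{8}$$

which is (7). The strictly concave function $h$ agrees with the affine function $(1-p)\ln(s+1)/s$ at $p=1/(s+1)$ and at $p=1$, and it is larger in between. By (4) and (3),

$$\ln|\mathcal B|\ \ge\ \operatorname{Ent}(\pi)\ \ge\ \sum_vh(p_v)\ \ge\ \frac{\ln(s+1)}s\sum_v(1-p_v)\ =\ \frac ns\ln(s+1).$$

Suppose that equality holds. Then $\pi$ is uniform and each $p_v$ equals $1/(s+1)$ or 1. The value 1 is excluded, since $v$ belongs to some member of $\mathcal B$. Thus (8) holds with equality, which gives the last assertion. □

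THEOREM 5.1. *Let S be a closed N-set of P, and suppose that $R_z(\mathrm S)\subseteq\mathrm P$ for some $z\in\operatorname{int}(\mathrm P)$. Then*

$$|\mathrm S|\ge(s+1)^{n/s}.$$

*If equality holds, then $s$ is an integer dividing $n$, and S is the vertex set of a polytope that is affinely equivalent to a product of $n/s$ simplices of dimension $s$.*

*Proof.* The bound follows from Proposition 3.1 and Lemma 5.1. For the case of equality we use an argument familiar from simple 0/1-polytopes (cf. [13]). Normalize at $z$, and for $v\in V$ let

$$y_v(x):=\frac{1-a_v^Tx}{s+1}.$$

By Lemma 5.1, $y_v(x_\sigma)$ is 0 for $v\in\sigma$ and 1 otherwise.

Fix a basis $\sigma$ of S and use $(y_v)_{v\in\sigma}$ as affine coordinates, so that $x_\sigma$ has all coordinates 0. Since S is closed, for each $v\in\sigma$ there is a point of S with a basis $(\sigma\setminus\{v\})\cup\{w(v)\}$, where $w(v)\notin\sigma$. In our coordinates it is the unit vector belonging to $v$. The sets $B_w:=\{v\in\sigma\mid w(v)=w\}$, $w\in V\setminus\sigma$, are disjoint and cover $\sigma$. The values of $y_w$ at $x_\sigma$ and at its $n$ neighbors determine $y_w$, and they give

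$$y_w=1-\sum_{v\in B_w}y_v .$$

At $z$ all the functions $y_v$ have the value $1/(s+1)$. Hence $|B_w|=s$ for each $w$, and $s$ divides $n$. The inequalities $y_v\ge0$, $v\in V$, thus describe a product of $n/s$ simplices of dimension $s$. Every point of S is a vertex of this product, and by cardinality S contains all its vertices. □

In particular, let $\mathrm P=-\mathrm P$. A closed N-set that approximates P within the factor $s$, in the sense that $\mathrm P\subseteq\operatorname{conv}(\mathrm S)\subseteq s\mathrm P$, has at least $(s+1)^{n/s}$ points. This remains true however many redundant constraints are added to (1). Example 2.2(a) attains the bound. By the equality statement, an N-set that contains $N_3$-neighbors never attains it.

COROLLARY 5.1. *A simple $n$-polytope of Minkowski asymmetry $s$ has at least $(s+1)^{n/s}$ vertices. Equality holds if and only if it is affinely equivalent to a product of simplices of dimension $s$.*

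*Proof.* If $-(\mathrm P-z)\subseteq s(\mathrm P-z)$, then $z\in\operatorname{int}(\mathrm P)$. Otherwise a nonzero linear form would be nonnegative on $\mathrm P-z$, and the inclusion would force it to vanish there. Now apply Theorem 5.1 to the vertex set. The products have the stated number of vertices by Example 2.2. □

Simplicity cannot be omitted, since the cross-polytope has $s=1$ and only $2n$ vertices. On the other hand, the bound is continuous in $s$. If a centrally symmetric polytope is made simple by a sufficiently small perturbation of the right-hand sides, the result therefore has at least $2^n$ vertices, even if the perturbation destroys all symmetry.

We now prove (2).

THEOREM 5.2. *Let K be a compact convex set, and let a cut of relative depth at least $1/s$ be derived from an N-set $\mathrm S\subseteq\operatorname{int}(\mathrm K)$.*

1. *The cut has at least $(s+1)^{n/s}$ corners. In particular, $|\mathrm S|\ge(s+1)^{n/s}/(n+1)$.*
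2. *If S is constructed by CDP at level $t$, then $t\ge n-s$, and so $|\mathrm S|\ge2^{n-s}$.*

*Proof.* Every translate of $-\mathrm K/s$ has the form $R_z(\mathrm K)$. Hence $R_z(\mathrm K)\subseteq\mathrm Q$ for some $z$. For $x\in\mathrm S$ we have $R_z(x)\in\operatorname{int}(\mathrm Q)$ and

$$z=\frac{x+sR_z(x)}{s+1}.$$

It follows that $a_v^Tz<\beta_v$ for every $v$ in the basis of $x$. Taking $x\in\mathrm S^-$, we also get $d^Tz<\delta$. By Proposition 3.1 the corners enclose $z$. They lie in K, so $R_z$ maps them into Q. Lemma 5.1 now gives the first assertion.

For the second assertion we may assume $t<n$. Let $I$ be a set of $n-t$ indices common to all bases of S. For $v\in I$ and $x_\sigma\in\mathrm S^-$, the set $\sigma\setminus\{v\}$ lies in no other basis of S. Thus the index 0 occurs among the corners, and $I\cup\{0\}\subseteq V$. The index set of each corner omits at most one element of $I\cup\{0\}$. By (7),

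$$1\ge\sum_{v\in I\cup\{0\}}p_v\ge\frac{n-t+1}{s+1}.$$

Hence $t\ge n-s$. □

If $s$ is an integer dividing $n$, then cuts with $(s+1)^{n/s}$ corners come arbitrarily close to relative depth $1/s$ by Example 2.2(b). They cannot exceed it, because $(s+1)^{n/s}$ is strictly decreasing in $s$ and no relative depth exceeds 1. In this sense the first assertion is best possible.

COROLLARY 5.2. *Let $k$ be fixed. As $n\to\infty$, a cut that is derived from an N-set and has at most $n^k$ corners has relative depth at most $(1+o(1))k/n$.*

*Proof.* Let the relative depth be $1/s>0$. Then $s\ge1$, since $\mathrm Q\subseteq\mathrm K$, and Theorem 5.2 gives $s\ge n\ln(s+1)/(k\ln n)$. This first yields $s\ge n\ln2/(k\ln n)$, hence $\ln(s+1)\ge(1-o(1))\ln n$, and then the assertion. □

Table 1 compares the N-sets of Example 2.2(b), for $\epsilon<1/s$, with those of CDP.

*Table 1.* Sizes needed to approach relative depth $1/s$ in dimension $n=60$.

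| $s$ | Corners in Example 2.2(b) | Cones in Example 2.2(b) | Lower bound for the cones of CDP |
|---|---|---|---|
| 60 | 61 | 1 | 1 |
| 30 | 961 | 31 | $2^{30}$ |
| 20 | 9261 | 441 | $2^{40}$ |
| 15 | 65536 | 4096 | $2^{45}$ |

## 6. A Combinatorial Consequence and Open Questions

Lemma 4.1 makes no use of the vectors $a_v$, so it can also be applied to abstract complexes. A *missing face* of a simplicial complex is a minimal set of vertices that is not a face. Meshulam [15], Nevo [17], and Goff, Klee and Novik [11] proved sharp lower bounds for the face numbers of a complex that has nonzero top homology and no large missing faces (see also [14]). Those bounds count the faces of the whole complex. The following bound holds for each individual cycle, in a complex of any dimension.

THEOREM 6.1. *Let $s\ge1$ and $n\ge2$ be integers, and let $\Gamma$ be a finite simplicial complex whose missing faces have at most $s+1$ vertices. Every $(n-1)$-cycle of $\Gamma$ with fewer than $(s+1)^{n/s}$ simplices is a boundary. The coefficients are arbitrary.*

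*Proof.* Let $\mathcal B$ be the set of simplices of a nonzero cycle of this kind, and set

$$\gamma:=\min\Big\{\frac1{s+1},\ \frac ns\ln(s+1)-\ln|\mathcal B|\Big\}>0 .$$

For $\pi\in U_\gamma$ let $A(\pi):=\{v\in V\mid p_v<1/(s+1)\}$. This set is nonempty. Otherwise $\min_vp_v\ge\gamma$, and the estimate of $h$ in the proof of Lemma 5.1 would give $D(\pi)\ge\gamma$.

Any $s+1$ or fewer elements of $A(\pi)$ lie in a common member of $\mathcal B$, because the sum of their $p_v$ is less than 1. Hence $A(\pi)$ contains no missing face and is a face of $\Gamma$. Normalizing the weights $\max\{0,1/(s+1)-p_v\}$ defines a continuous map $\Psi:U_\gamma\to|\Gamma|$.

Take $\Pi$ and $\omega$ as in Lemma 4.2. For $\xi\in|\mathcal B|$ let $\xi'$ be obtained by normalizing the weights $\max\{0,\xi_v-\omega\}$. Its support lies both in the support of $\xi$ and in $A(\Pi(\xi))$. The segments from $\xi$ to $\xi'$ and from $\xi'$ to $\Psi(\Pi(\xi))$ therefore give a homotopy between the inclusion $|\mathcal B|\subseteq|\Gamma|$ and $\Psi\circ\Pi$. The latter map is zero on $H_{n-1}$ by Lemma 4.1. □

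For $s=1$ this says that a homologically nontrivial $(n-1)$-cycle in a clique complex has at least $2^n$ simplices. If $s$ divides $n$, the bound is attained by the join of $n/s$ boundaries of $s$-simplices.

Two questions remain open. First, we have not found the exact minimum in Theorem 5.1 when $s$ is not an integer dividing $n$. For integer $s$ and $n=qs+r$ with $0<r<s$, a product of simplices has $(s+1)^q(r+1)$ vertices, so our bound is correct to within a factor $s$. Second, Example 2.2 shows that N-sets of polynomial size can reach depths for which CDP needs exponentially many cones, but it does so only for special P and K. It would be useful to have a procedure that finds such N-sets for a given instance whenever they exist.
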